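# The Generalized Mundlak Theorem by Bayes' Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhangelsky and Imbens (2024) show that unconfoundedness within groups implies unconfoundedness given covariates and a group average, provided that treatments and covariates follow an exponential family in each group. We prove this theorem, under the same assumptions, by integrating the group label out of the likelihood. The proof needs no auxiliary lemma, no factorization theorem, and no conditional distribution of the data given the group average. It allows for arbitrary covariates, unequal group sizes, and non-binary treatments. The same calculation bounds the bias when the exponential family holds only approximately.

**Keywords**: grouped data, fixed effects, unconfoundedness, balancing scores, exponential families.

## 1 Introduction

Researchers with grouped data often account for differences between groups by adding group averages to a regression:

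$$
Y_i=\alpha+W_i\tau+X_i^\top\beta+\overline W_{g(i)}\gamma+\overline X_{g(i)}^\top\delta+\varepsilon_i. \tag{1.1}
$$

Here $W_i$ is a treatment, $X_i$ is a vector of covariates, and $g(i)$ is the group of unit $i$. Least squares applied to (1.1) reproduces the fixed effect estimate of $\tau$ (Mundlak, 1978). Arkhangelsky and Imbens (2024) give this practice a nonparametric foundation. They assume that treatment is unconfounded within groups, and that in each group $(W_i,X_i)$ follows an exponential family with statistic $S(W_i,X_i)$. Their main result, Theorem 1, states that

$$
W_i\ \perp\!\!\!\perp\ \bigl(Y_i(0),Y_i(1)\bigr)\ \big|\ X_i,\ \overline S_{g(i)}, \tag{1.2}
$$

where $\overline S_g$ is the sample average of $S$ in group $g$. This is what gives their Generalized Mundlak Estimator a causal interpretation, even with two units per group.

This paper makes two contributions. The first and main one is a simpler proof of (1.2). Existing arguments study the distribution of a group's treatments and covariates given $\overline S_g$. They show that it is the same in every group, and then turn this into a statement about potential outcomes. We instead compute the distribution of the potential outcomes given *all* treatments and covariates in the group. By Bayes' rule it is a ratio of two integrals, and the data enter that ratio only through $X_i$ and $\overline S_{g(i)}$. This proves (1.2).

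The second contribution is a by-product. Because the proof gives a formula, we can see how the formula changes when the exponential family is misspecified, and so bound the resulting bias. We do not revisit the asymptotic theory for the estimator.

## 2 Examples

Two small cases show how the argument works. From here on we consider one generic group and drop its index. The group has $n$ sampled units and a label $L$ with distribution $\pi$. Let $F$ be a bounded function of $(Y_i(0),Y_i(1))$.

### 2.1 No covariates

Suppose units in group $l$ are treated independently with probability $p(l)$, and let $q(l)\equiv\mathbb E[F\mid L=l]$. Under unconfoundedness within groups, the treatments are informative about $F$ only because they are informative about $L$. With $k=\sum_jW_j$, Bayes' rule gives

$$
\mathbb E[F\mid W_1,\dots,W_n]=\frac{\int q(l)\,p(l)^k(1-p(l))^{n-k}\,\pi(dl)}{\int p(l)^k(1-p(l))^{n-k}\,\pi(dl)}.
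$$

The answer depends on how many units are treated. It does not depend on whether unit $i$ is one of them.

### 2.2 Covariates

Now take $n=2$, a scalar covariate, and within-group densities

$$
h(w,x)\exp\{\eta_1(l)w+\eta_2(l)x+\eta_0(l)\}.
$$

Compare the samples $\bigl((1,x),(0,x')\bigr)$ and $\bigl((0,x),(1,x')\bigr)$. As functions of $l$, both likelihoods are constant multiples of

$$
\exp\{\eta_1(l)+\eta_2(l)(x+x')+2\eta_0(l)\}.
$$

The constants cancel in Bayes' rule, so the two samples lead to the same distribution for $L$. The first unit has covariate $x$ in both, so its potential outcomes also have the same distribution in both. Yet it is treated in one sample and untreated in the other. The reasoning is the same whether the covariate is discrete or continuous.

### 2.3 Related Literature

Conditioning on a sufficient statistic of the assignment model goes back at least to Rosenbaum (1984). He (2018, Theorem 2) and Arkhangelsky and Imbens (2022, Proposition 2 in the January 2021 version) take sufficiency as a hypothesis and deduce unconfoundedness. Dawid (1979) provides the general calculus for such deductions. Combining an argument of this kind with the factorization theorem (Halmos and Savage, 1949) is the shortest earlier route to (1.2) that we know, and we compare with it in Section 3.3. Among recent papers, Ben-Michael, Feller and Keele (2026) build balancing weights on (1.2). Fu, Wang and Zhang (2026) give a network version that keeps the intermediate lemma of the original paper.

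The idea we use is classical. Describing sufficiency through posterior distributions is due to Kolmogorov (1942). In panel data, the condition that heterogeneity depends on the regressors only through an index appears in Altonji and Matzkin (2005). It also appears in Liu, Poirier and Shiu (2021), who note its connection to exponential families.

The closest precedents are two remarks by Arkhangelsky and Imbens themselves. Their 2024 paper (Section 4.2) proposes posterior type probabilities as balancing scores for finite mixtures. Their 2022 paper observes that the posterior distribution of the heterogeneity is an infeasible sufficient statistic. They do not use either remark to prove (1.2). What we add is that applying Bayes' rule directly to the potential outcomes makes their intermediate steps unnecessary.

## 3 Identification

### 3.1 Setup

The following are Assumptions 3.1–3.3 of Arkhangelsky and Imbens (2024), written for one group. Labels and covariates take values in arbitrary measurable spaces, and all functions are measurable.

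**Assumption 3.1** (Grouped sampling). *The label $L$ is drawn from $\pi$. Given $L$, the vectors $(W_j,X_j,Y_j(0),Y_j(1))$, $j=1,\dots,n$, are independent draws from the population of group $L$.*

**Assumption 3.2** (Group-level unconfoundedness).

$$
W_i\ \perp\!\!\!\perp\ \bigl(Y_i(0),Y_i(1)\bigr)\ \big|\ X_i,\ L.
$$

**Assumption 3.3** (Exponential family). *Given $L=l$, the pair $(W_i,X_i)$ has density*

$$
h(w,x)\exp\bigl\{\eta(l)^\top S(w,x)+\eta_0(l)\bigr\} \tag{3.1}
$$

*with respect to a $\sigma$-finite measure $\lambda$ that does not depend on $l$.*

The potential outcomes need not have densities or moments. Their distribution may differ between groups with the same value of $\eta$.

### 3.2 Identification Result

Define

$$
Z\equiv\bigl((W_j,X_j)\bigr)_{j=1}^n,\qquad
\overline S\equiv\frac1n\sum_{j=1}^nS(W_j,X_j),\qquad
K(l,s)\equiv\exp\bigl\{n\eta(l)^\top s+n\eta_0(l)\bigr\}.
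$$

**Theorem 1** (Arkhangelsky and Imbens, 2024). *Under Assumptions 3.1–3.3,*

$$
W_i\ \perp\!\!\!\perp\ \bigl(Y_i(0),Y_i(1)\bigr)\ \big|\ X_i,\ \overline S.
$$

*If the group size is instead a function $N(L)$ of the label, the same holds with $N(L)$ added to the conditioning variables.*

The second sentence is the more general version in the appendix of their paper. Our proof is in Appendix A. It shows that for any function $F$ of $(Y_i(0),Y_i(1))$ with values in $[0,1]$,

$$
\mathbb E[F\mid Z]=\frac{\int q(X_i,l)\,K(l,\overline S)\,\pi(dl)}{\int K(l,\overline S)\,\pi(dl)},
\qquad q(x,l)\equiv\mathbb E[F\mid X_i=x,L=l]. \tag{3.2}
$$

The group average determines the weight given to each label, and the unit's own covariate determines the prediction for that label. The unit's own treatment has no further role.

### 3.3 Discussion

The earlier proofs and ours share two starting points: the form of the likelihood, and the fact that given $(X_i,L)$ the rest of $Z$ says nothing about unit $i$'s potential outcomes. With $\overline U\equiv\eta(L)$, the published proof then takes four steps:

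1. It shows $Z\perp\!\!\!\perp L\mid\overline U$ by normalizing an integral.
2. It shows unconfoundedness given $(X_i,\overline U)$ by iterated expectations.
3. It shows $Z\perp\!\!\!\perp\overline U\mid\overline S$ by integrating over a level set of $\overline S$.
4. It combines these facts through another chain of iterated expectations.

Step 3 is the delicate one. With continuous covariates the level set typically has measure zero, so the integral has to be interpreted through a disintegration of the dominating measure.

One can shorten this proof by working with $L$ in place of $\overline U$, which removes steps 1 and 2, and by citing the factorization theorem for step 3. The work is then inside the citation. The textbook proof of the relevant direction has two parts (Lehmann and Romano, 2005, Section 2.6). First, it mixes the likelihood over the parameter and divides by the mixture. Second, it uses a change of measure to show that a single conditional distribution of the data given the statistic serves for every parameter value. After both parts, step 4 still remains.

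Our proof amounts to the first part alone, with $\pi$ as the mixing distribution and $q$ carried inside the integral. Once we divide by the mixture we have (3.2), and the theorem can be read off. None of the statements in steps 1–3 is proved or used. Beyond elementary properties of conditional expectations, the only tool is Tonelli's theorem on exchanging the order of nonnegative integrals.

## 4 Extensions

We describe two further uses of the same calculation.

### 4.1 Other Treatments and Other Likelihoods

The proof never uses that $W_i$ is binary. It applies unchanged to general treatments, with $(Y_i(0),Y_i(1))$ replaced in the assumptions and the conclusion by any random element that describes the potential outcomes.

The exponential form is not needed for the ratio either. If the density of $Z$ given $L=l$ is $H(z)\widetilde K(l,z)$ for nonnegative functions $H$ and $\widetilde K$, the same lines give

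$$
\mathbb E[F\mid Z]=\frac{\int q(X_i,l)\,\widetilde K(l,Z)\,\pi(dl)}{\int \widetilde K(l,Z)\,\pi(dl)}. \tag{4.1}
$$

For example, suppose the likelihood depends on $l$ only through a type $U(l)\in\{1,\dots,m\}$. Splitting the integrals by type turns (4.1) into

$$
\mathbb E[F\mid Z]=\sum_{k=1}^m\mathrm{pr}(U=k\mid Z)\int q(X_i,l)\,\pi(dl\mid U=k).
$$

This depends on $Z$ only through $X_i$ and the posterior type probabilities. It yields the finite mixture result in Section 4.2 of Arkhangelsky and Imbens (2024).

### 4.2 Approximate Exponential Families

Arkhangelsky and Imbens motivate Assumption 3.3 as an approximation, so it is useful to know what an approximation error costs. Suppose the within-group density is

$$
h(w,x)\exp\bigl\{\eta(l)^\top S(w,x)+\eta_0(l)+r(w,x,l)\bigr\},\qquad |r|\le\epsilon. \tag{4.2}
$$

For a binary treatment, let $Y_i\equiv Y_i(W_i)$, $e_i\equiv\mathrm{pr}(W_i=1\mid X_i,\overline S)$, and $\mu(w,x,s)\equiv\mathbb E[Y_i\mid W_i=w,X_i=x,\overline S=s]$.

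**Proposition 1** (Bias under misspecification). *Let Assumptions 3.1 and 3.2 and condition (4.2) hold, with potential outcomes in $[0,1]$. Then, almost surely on the event $\{0<e_i<1\}$,*

$$
\Bigl|\mu(1,X_i,\overline S)-\mu(0,X_i,\overline S)-\mathbb E\bigl[Y_i(1)-Y_i(0)\mid X_i,\overline S\bigr]\Bigr|\le\tanh(n\epsilon).
$$

The proof is in Appendix B. Averaging gives the same bound for the average effect over the overlap region. The bound is at most $n\epsilon$, however much $\eta$ varies between groups, and it is most informative when groups are small.

## 5 Conclusion

The identification theorem behind the Generalized Mundlak Estimator follows from one application of Bayes' rule. Conditioning on all treatments and covariates in a group gives an explicit distribution for a unit's potential outcomes, in which only the unit's covariates and the group average appear. The same formula covers finite mixtures and bounds the cost of misspecifying the exponential family.

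## Appendix A. Identification result

**Proof of Theorem 1.** Let $F$ be a function of $(Y_i(0),Y_i(1))$ with values in $[0,1]$. By Assumption 3.1 and then Assumption 3.2,

$$
\mathbb E[F\mid Z,L]=\mathbb E[F\mid W_i,X_i,L]=q(X_i,L). \tag{A.1}
$$

By Assumptions 3.1 and 3.3, the density of $Z$ given $L=l$ is $H(z)K(l,\bar s)$, where $H(z)\equiv\prod_jh(w_j,x_j)$ and $\bar s$ is the value of $\overline S$ at $z$. So for every measurable set $C$, (A.1) and Tonelli's theorem give

$$
\mathbb E[F\,\mathbf 1_{Z\in C}]=\int_C H(z)\underbrace{\int q(x_i,l)K(l,\bar s)\,\pi(dl)}_{\equiv\,a(x_i,\bar s)}\ \lambda^n(dz). \tag{A.2}
$$

The case $F=1$ shows that $Z$ has density $H(z)b(\bar s)$, where $b(s)\equiv\int K(l,s)\,\pi(dl)$. With probability one, $Z$ lies in the set where this density is positive and finite. For $C$ inside that set, multiplying and dividing by $b(\bar s)$ turns the right side of (A.2) into $\mathbb E\bigl[\mathbf 1_{Z\in C}\,a(X_i,\overline S)/b(\overline S)\bigr]$. Hence

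$$
\mathbb E[F\mid Z]=a(X_i,\overline S)/b(\overline S),
$$

which is (3.2). Since $(W_i,X_i,\overline S)$ is a function of $Z$, both $\mathbb E[F\mid W_i,X_i,\overline S]$ and $\mathbb E[F\mid X_i,\overline S]$ equal this ratio. Their equality for every $F$ is the claimed independence.

For unequal group sizes, apply the argument conditionally on each event $\{N(L)=n\}$ of positive probability. This only replaces $\pi$ by $\pi(\cdot\mid N(L)=n)$. ∎

## Appendix B. Misspecification result

**Proof of Proposition 1.** Keep $F$, $q$, $a$ and $b$ as in Appendix A, and evaluate $a$ and $b$ at $(X_i,\overline S)$. Under (4.2), formula (4.1) holds with $\widetilde K=Ke^{R}$, where $R\equiv\sum_jr(W_j,X_j,l)$ satisfies $|R|\le n\epsilon$. Thus

$$
\mathbb E[F\mid Z]=\frac{A}{A+A'},\qquad A\equiv\int qKe^R\,d\pi,\qquad A'\equiv\int(1-q)Ke^R\,d\pi.
$$

Here $A$ is within a factor $e^{n\epsilon}$ of $a$, and $A'$ is within the same factor of $b-a$. Since $0<A+A'<\infty$ almost surely, also $0<b<\infty$.

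If $a=0$ or $a=b$, then $\mathbb E[F\mid Z]=a/b$. Otherwise put $t\equiv\log\{a/(b-a)\}$ and $\Lambda(u)\equiv1/(1+e^{-u})$. Then $\mathbb E[F\mid Z]$ lies in $[\Lambda(t-2n\epsilon),\Lambda(t+2n\epsilon)]$, an interval of length

$$
\frac{\sinh(2n\epsilon)}{\cosh t+\cosh(2n\epsilon)}\le\frac{\sinh(2n\epsilon)}{1+\cosh(2n\epsilon)}=\tanh(n\epsilon).
$$

In every case, then, $\mathbb E[F\mid Z]$ lies in an interval of length at most $\tanh(n\epsilon)$ that depends only on $(X_i,\overline S)$. On $\{0<e_i<1\}$, its conditional averages $\mathbb E[F\mid W_i=w,X_i,\overline S]$, $w=0,1$, lie in the same interval. Their difference, treated minus control, is therefore at most $\tanh(n\epsilon)$ in absolute value.

Call this difference $\Delta_1$ when $F=Y_i(1)$ and $\Delta_0$ when $F=Y_i(0)$. The bias in the proposition equals $(1-e_i)\Delta_1+e_i\Delta_0$, and the bound follows. ∎
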